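# A Fredholm Index Criterion for the Internal Approximation of Optimal Control Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system $y'=Ay+u$ in a separable real Hilbert space, where $A$ generates a strongly continuous semigroup and $u$ ranges in the unit ball. State and control are discretized in the same finite-dimensional subspaces. We prove that there is a stable and convergent scheme whose value functions converge for every bounded Lipschitz running cost $g(y,u)$ if and only if $z-A$ has negative semi-Fredholm index for no complex $z$. For convection–diffusion on a half-line with a Dirichlet condition, such a scheme exists exactly when the flow is not directed away from the boundary. The main tool is an extension of the Apostol–Foiaş–Voiculescu theorem on quasitriangular operators to closed, densely defined operators with a real point in the resolvent set.

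**Key words:** distributed parameter systems, optimal control, approximation schemes, Fredholm index, quasitriangular operators

**AMS Subject Classifications:** 49M25, 65J10, 47A66, 47A53

## 1 Introduction

A standard way to treat an optimal control problem for the evolution equation

$$y'(t)=Ay(t)+u(t),\qquad y(0)=x \tag{1.1}$$

in a Hilbert space $H$ is to choose finite-dimensional subspaces $H_n\subset H$, with orthogonal projections $P_n$, and to solve the same problem for

$$y_n'(t)=A_ny_n(t)+u_n(t),\qquad y_n(0)=P_nx, \tag{1.1$_n$}$$

with $y_n(t),u_n(t)\in H_n$. For quadratic costs this procedure is analyzed through Riccati equations (see [8]). For general Lipschitz costs, Ferretti [7] proved that the value functions converge, and that the discrete optimal controls form a minimizing sequence, if the trajectories converge *uniformly with respect to the control*. He verified this hypothesis for finite-dimensional controls and for controls bounded in a smoother space. Chekroun, Kröner and Liu [3] extended the theory to semilinear equations with a compact set of controls. On the negative side, an example of Crandall and Lions [4], discussed in [7], shows that a particular sequence of finite-dimensional Hamilton–Jacobi equations may converge to a wrong limit.

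These results concern a given scheme. We ask instead which systems admit a good scheme at all. We let the control range in the unit ball of $H$, so that no compactness is available, and we leave the choice of both $H_n$ and $A_n$ free. The answer (Theorem 2.1) is that a stable and convergent scheme with convergent value functions for all bounded Lipschitz costs exists if and only if

$$\operatorname{ind}(z-A)\ge 0\quad\text{for every } z\in\mathbb C \text{ such that } z-A \text{ is semi-Fredholm.} \tag{1.2}$$

When (1.2) holds, a single Galerkin scheme serves all such costs. When it fails, every scheme has equilibria which the exact system cannot imitate, and some cost rewards them. The cost depends on the scheme and is affine in $u$. It is essential here that state and control are discretized in the same space (see section 6).

Condition (1.2) is familiar in operator theory. Halmos [10] called a bounded operator quasitriangular if $\|(I-P_n)AP_n\|\to0$ for some finite rank projections $P_n$ increasing to $I$. Douglas and Pearcy [5] showed that (1.2) is necessary for this, and Apostol, Foiaş and Voiculescu [1] proved that it is sufficient for bounded operators on a complex Hilbert space (see also [12]). These notions have been used in the approximation of spectra and pseudospectra [2], [15]. The theorem of [1] does not cover our situation: applied to a resolvent of $A$, it gives no bound on $(I-P_n)AP_n$, and it produces complex subspaces. We therefore prove a version for real unbounded operators (Theorem 3.1), which we have not found in the literature. The proof does not use [1], and it also yields that theorem.

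The paper is organized as follows. Section 2 contains the assumptions and the main result. Section 3 constructs almost invariant subspaces, and section 4 studies spurious equilibria. Section 5 completes the proof, and section 6 gives remarks and examples.

## 2 The Control Problem and Its Approximation

Let $H$ be a separable, infinite-dimensional real Hilbert space and $U$ its closed unit ball. We assume that

$$A \text{ generates a strongly continuous semigroup, and } \|e^{tA}\|\le Me^{\omega t} \text{ with } \omega\ge0. \tag{h1}$$

The set $\mathcal U$ of admissible controls consists of the measurable functions $u:[0,\infty)\to U$, and $y(x,t,u)$ is the mild solution of (1.1).

By a *scheme* we mean a sequence of finite-dimensional subspaces $H_n\subset H$ and linear maps $A_n:H_n\to H_n$ such that, after increasing $M$ and $\omega$ if necessary,

$$P_nx\to x\quad\text{for all } x\in H, \tag{h2a}$$

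$$\|e^{tA_n}\|\le Me^{\omega t}\quad\text{for all } n \text{ and } t\ge0, \tag{h2b}$$

$$e^{tA_n}P_nx\to e^{tA}x\quad\text{for all } x\in H,\ t\ge0. \tag{h2c}$$

Thus stability and convergence are part of the definition. We do not require $H_n\subset D(A)$. The discrete controls $\mathcal U_n$ are the elements of $\mathcal U$ with values in $H_n$, and $y_n(P_nx,t,u)$ is the solution of $(1.1_n)$. Following [7, (2.3)], we call a scheme *uniformly convergent* if

$$\lim_{n\to\infty}\ \sup_{u\in\mathcal U_n}\|y(x,t,u)-y_n(P_nx,t,u)\|=0\quad\text{for all } x\in H,\ t\ge0. \tag{2.1}$$

We treat the finite and the infinite horizon together, assuming

$$0<T\le\infty,\qquad \lambda\ge0,\qquad \lambda>0 \text{ if } T=\infty, \tag{h3a}$$

$$g:H\times U\to\mathbb R \text{ is bounded and Lipschitz continuous.} \tag{h3b}$$

The cost and the value function are

$$J(x,u)=\int_0^Te^{-\lambda t}g(y(x,t,u),u(t))\,dt,\qquad v(x)=\inf_{u\in\mathcal U}J(x,u).$$

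We define $J_n$ and $v_n$ in the same way, with $y_n$ and $\mathcal U_n$ in place of $y$ and $\mathcal U$.

Spectral notions refer to the complexification of $H$, for which we keep the same notation. The scalar product is linear in its first argument. Condition (1.2), which we call the *index condition*, fails exactly when, for some $z\in\mathbb C$, the operator $z-A$ has closed range and

$$\dim\ker(z-A)<\dim\operatorname{ran}(z-A)^\perp\le\infty. \tag{2.2}$$

**Theorem 2.1** *Assume (h1), and fix $T,\lambda$ satisfying (h3a). The following are equivalent:*

*i) $A$ satisfies the index condition;*

*ii) there exists a uniformly convergent scheme;*

*iii) there exists a scheme such that $v_n(P_nx)\to v(x)$ for every $x\in H$ and every $g$ satisfying (h3b).*

*If i) holds, then ii) and iii) are satisfied by a Galerkin scheme $A_n=P_nA|_{H_n}$ on increasing subspaces of $D(A)$, independent of $T$ and $\lambda$. For this scheme, $J(x,u_n)\to v(x)$ whenever $u_n\in\mathcal U_n$ and $J_n(P_nx,u_n)-v_n(P_nx)\to0$.*

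*If i) fails, then for every scheme there is a cost $g$, affine in $u$ and satisfying (h3b), such that*

$$\liminf_{n\to\infty}v_n(0)<v(0). \tag{2.3}$$

## 3 The Almost Invariant Subspaces

In this section $A$ need not be a generator. We give $D(A)$ the graph norm and denote by $\mathcal G\subset H\times H$ the graph of $A$.

**Theorem 3.1** *Let $A$ be a closed, densely defined operator in $H$ whose resolvent set contains a real number. The following are equivalent:*

*a) $A$ satisfies the index condition;*

*b) for every $\delta>0$ there are a compact operator $K$ with $\|K\|<\delta$ and increasing finite-dimensional subspaces $H_n\subset D(A)$, with dense union, such that $(A+K)H_n\subset H_n$;*

*c) there are finite-dimensional subspaces $H_n\subset D(A)$ satisfying (h2a) and $\|(I-P_n)AP_n\|\to0$.*

The necessity of a) rests on a dimension count of the kind used in [5]. We state it for arbitrary matrices $A_n$, since it will be needed again.

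**Lemma 3.2** *Let $z-A$ have closed range and satisfy (2.2). Let $H_n$ satisfy (h2a), and let $A_n:H_n\to H_n$ be any linear maps. Then there are bounded sequences of complex vectors $y_n\in H_n$ and $w_n\in W$, where $W$ is a fixed finite-dimensional space, such that*

$$(z-A_n)y_n=P_nw_n,\qquad \liminf_{n\to\infty}\operatorname{dist}\big((y_n,A_ny_n),\mathcal G\big)>0. \tag{3.1}$$

**Proof:** Let $N_0=\ker(z-A)$, and choose $W\perp\operatorname{ran}(z-A)$ of dimension $\dim N_0+1$. The space $(H_n\cap N_0^\perp)\times W$ has larger dimension than $H_n$. It therefore contains a solution of the equation in (3.1) with $\|y_n\|+\|w_n\|=1$.

Suppose that, along a subsequence, there are $\tilde y_n\in D(A)$ with $\tilde y_n-y_n\to0$ and $A\tilde y_n-A_ny_n\to0$. Since $P_nw_n-w_n\to0$, we get $(z-A)\tilde y_n-w_n\to0$. The two terms are orthogonal, so both tend to zero. As the range is closed, $\operatorname{dist}(\tilde y_n,N_0)\to0$. Hence $\|y_n\|=\operatorname{dist}(y_n,N_0)\to0$, which contradicts the normalization. ■

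We turn to sufficiency. After a real translation, we assume until the end of Proposition 3.6 that *$A$ has a bounded inverse and satisfies the index condition*.

Let $\Phi$ be the set of $z$ such that $z-A$ has closed range and finite-dimensional kernel, and let $\Sigma=\mathbb C\setminus\Phi$. The set $\Phi$ is open, symmetric about the real axis, and contains $0$. For $z\in\Phi$, the operator $z-A$ is Fredholm of nonnegative index, and so are its compact perturbations [14, IV.5]. We use two further classical facts.

* If $z\in\Sigma$, there are unit vectors $e_k\in D(A)$ with $e_k\rightharpoonup0$ and $(z-A)e_k\to0$ [6, IX.1].
* A holomorphic family $S(\zeta)$ of Fredholm operators on a connected open set, surjective at one point $\zeta_0$, has a meromorphic right inverse. In particular it is surjective outside a discrete set. This is the analytic Fredholm theorem [9, XI.8], applied to the restriction of $S(\zeta)$ to a complement of $\ker S(\zeta_0)$.

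**Lemma 3.3** *For every $\varepsilon>0$ there is a real compact operator $K_0$, with $\|K_0\|<\varepsilon$, such that for every $x\in H$ the equation $(z-A-K_0)f(z)=x$ has a meromorphic solution $f:\Phi\to D(A)$.*

**Proof:** Fix $z\in\Phi$. The real compact operators $K$ for which $z-A-K$ is surjective form an open set. We show that this set is dense.

Given $K$, the index is nonnegative, so some finite rank operator $F_1+iF_2$, with $F_1,F_2$ real, makes $z-A-K-F_1-iF_2$ surjective. Apply the second fact to $\zeta\mapsto z-A-K-F_1-\zeta F_2$. We obtain a real finite rank operator $F$ such that $z-A-K-F$ is surjective. Applying it to $\zeta\mapsto z-A-K-\zeta F$, we can replace $F$ by an arbitrarily small real multiple.

By Baire's theorem, there is a $K_0$ of norm less than $\varepsilon$ such that $z-A-K_0$ is surjective at one point of each component of $\Phi$. The second fact now gives $f$. ■

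The next lemma replaces the growth estimates on the resolvent which are not available for a general unbounded operator. Its point is that the constant is absolute.

**Lemma 3.4** *Let $\nu$ be a positive measure of mass at most $1$ on a compact set $\Gamma$. Let $p\mapsto F_p$ be a bounded real-linear map from a real normed space $X$ to $C(\Gamma;\mathbb C)$. There is $b\in X$ with $\|b\|\le1$ such that, for uncountably many $t\in[-1,1]$, we have $1-tF_b\ne0$ almost everywhere and*

$$\int_\Gamma\log^+\left|\frac{F_p}{1-tF_b}\right|d\nu\le\log24\quad\text{for all } \|p\|\le1.$$

**Proof:** For complex $\alpha,\beta$ we have

$$\frac1\pi\int_0^\pi\log|\alpha+\beta\cos\theta|\,d\theta\ge\log\max\{|\alpha|,|\beta|\}-\log2. \tag{3.2}$$

Indeed, if $\beta\ne0$, the polynomial $\frac\beta2w^2+\alpha w+\frac\beta2$ has roots $w_0$ and $1/w_0$ with $|w_0|\ge1$. By Jensen's formula the left side of (3.2) is $\log(|\beta w_0|/2)$, and $|\alpha|\le|\beta w_0|$.

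Let $\sigma=\sup_{\|p\|\le1}\int\log^+|F_p|\,d\nu$, which is finite. Choose $b$ in the unit ball with $\int\log^+|F_b|\,d\nu\ge\sigma-\log2$. By (3.2) and Fubini's theorem, the inequality

$$\int\log|1-tF_b|\,d\nu\ge\sigma-\log4 \tag{3.3}$$

holds for $t=\cos\theta$ with $\theta$ in a set of positive measure. Fix such a $t$, and let $\|p\|\le1$. For each $\theta$ we can write $1-tF_b+F_p\cos\theta=1-2F_{p'}$ with $\|p'\|\le1$. Moreover $\log|1-2F_{p'}|\le\log3+\log^+|F_{p'}|$. A second use of (3.2) gives

$$\int\log\max\{|1-tF_b|,|F_p|\}\,d\nu\le\sigma+\log6 .$$

Subtracting (3.3) proves the lemma. ■

To deal with $\Sigma$ we introduce an auxiliary operator. Let $\varepsilon>0$, and let $\Omega$ be a nonempty bounded open set, symmetric about the real axis, on which $\operatorname{dist}(w,\Sigma)<\varepsilon$. Let $m$ be the probability measure on $\Omega$ with density proportional to $e^{-|w|^2/\varepsilon^2}$. Let $\mathcal B$ be the closed subspace of antiholomorphic functions in $L^2(m)$. A function $q$ is called *real* if $q(\bar w)=\overline{q(w)}$.

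We denote by $N$ the compression to $\mathcal B$ of multiplication by $w$, and also the operator $N\oplus N$ on $\mathcal B\oplus\mathcal B$. It preserves real functions. If $k_z\in\mathcal B$ is the reproducing kernel at $z\in\Omega$, then $\langle q,Nk_z\rangle=\langle\bar wq,k_z\rangle=\bar zq(z)$ for $q\in\mathcal B$. Hence

$$Nk_z=zk_z,\qquad \langle k_z,q\rangle=\overline{q(z)}. \tag{3.4}$$

Finite-dimensional parts of $N$ can be almost reproduced inside $A$. Placing a normal operator in the essential spectrum in this way is a standard device of the bounded theory [1], [12].

**Lemma 3.5** *Let $Z$ be a finite-dimensional, $N$-invariant space of real elements of $\mathcal B\oplus\mathcal B$. There are real linear maps $W_k:Z\to D(A)$ such that $W_kq\rightharpoonup0$ and $\|W_kq\|\to\|q\|$ for $q\in Z$, and*

$$\limsup_{k\to\infty}\|AW_k-W_kN\|_{\mathcal L(Z,H)}\le4\varepsilon.$$

**Proof:** We use Hörmander's estimate [13, Lemma 4.4.1] with the weight $|w|^2/\varepsilon^2$. It states that every $\varphi\in L^2(m)$ equals $\bar\partial\psi$ for some $\psi$ with $\|\psi\|\le\sqrt2\,\varepsilon\|\varphi\|$. Take $\varphi=\bar q$ with $q\in\mathcal B$. Then $\bar w\bar q-\psi$ is holomorphic, so $wq-\bar\psi\in\mathcal B$. Therefore $\|wq-Nq\|\le2\varepsilon\|q\|$.

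Choose a Borel function $\phi:\Omega\to\Sigma$ with finite range such that $|\phi(w)-w|\le2\varepsilon$, and $\phi(\bar w)=\overline{\phi(w)}$ for nonreal $w$. Multiplication by $\phi$ is a real normal operator $\Theta$ on $L^2(m)\oplus L^2(m)$, with finite spectrum contained in $\Sigma$. It satisfies

$$\|\Theta q-Nq\|\le4\varepsilon\|q\|\quad\text{for } q\in Z.$$

The space $Z'=\sum_{j\ge0}\Theta^jZ$ is finite-dimensional, and it is an orthogonal sum of $\Theta$-invariant lines and planes. It suffices to construct weakly null, asymptotically isometric real maps $W_k:Z'\to D(A)$ with $AW_k-W_k\Theta\to0$. We may treat each line or plane separately, because passing to subsequences makes the images of different summands asymptotically orthogonal.

For a line with real eigenvalue $z\in\Sigma$, take the vectors $e_k$ associated with $z$. Use their real or imaginary parts, whichever is larger, after normalization.

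The complexification of a plane has an orthonormal basis $\eta,\bar\eta$ with $\Theta\eta=z\eta$ and $z\in\Sigma$. Pass to a subsequence of the corresponding $e_k$ such that $\langle e_k,\bar e_k\rangle$ converges, while $\langle e_k,e_{k+1}\rangle$ and $\langle e_k,\bar e_{k+1}\rangle$ tend to zero. The vectors $e_k'=(e_k+ie_{k+1})/\sqrt2$ are weakly null and satisfy

$$\|e_k'\|\to1,\qquad\langle e_k',\overline{e_k'}\rangle\to0,\qquad(z-A)e_k'\to0 .$$

We set $W_k\eta=e_k'$ and $W_k\bar\eta=\overline{e_k'}$. ■

We can now construct one almost invariant subspace near a given vector. Rank one couplings with operators such as $N$ appear, for a different purpose, in [11].

**Proposition 3.6** *For every $x_0\in H$ and $\delta>0$ there is a finite-dimensional real subspace $E\subset D(A)$, with orthogonal projection $P_E$, such that*

$$\operatorname{dist}(x_0,E)<\delta,\qquad\|(I-P_E)AP_E\|<\delta.$$

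**Proof:** By density and homogeneity we may assume $x_0=A^{-2}x$ with $\|x\|=1$. Let $\varepsilon>0$ satisfy $2\varepsilon\|A^{-1}\|<1$, and take $K_0$ and $f$ from Lemma 3.3. Choose $r>2\cdot24^6/\varepsilon^2$ so that $f$ has no pole on the circle $|z|=r$. Let $\nu$ be normalized arc length on this circle, and put

$$\Delta=\{|z|<r+1\},\qquad\Omega=\{z\in\Delta:\operatorname{dist}(z,\Sigma)<\varepsilon\},$$

$$\Gamma_1=\{|z|=r,\ \operatorname{dist}(z,\Sigma)\ge\varepsilon/2\},\qquad\Gamma_2=\{|z|=r,\ \operatorname{dist}(z,\Sigma)\le\varepsilon/2\}.$$

If $\Omega$ is empty, all terms below involving $\mathcal B$ or $\Gamma_2$ are omitted.

*Step 1: two choices.* Apply Lemma 3.4 on $\Gamma_1$, with $X$ the real space $H$ and $F_p=\varepsilon\langle f,p\rangle$. On each component of $\Phi$, the function $1-t\varepsilon\langle f,b\rangle$ vanishes identically for at most one $t$. We choose $t$ as in the lemma, avoiding these countably many values, and set

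$$A'=A+K_0+t\varepsilon\langle\,\cdot\,,b\rangle x,\qquad\tilde f=\frac f{1-t\varepsilon\langle f,b\rangle}.$$

Then $\|A'-A\|\le2\varepsilon$, so $A'$ is invertible. The function $\tilde f$ is meromorphic on $\Phi$, it solves $(z-A')\tilde f(z)=x$, and

$$\int_{\Gamma_1}\log^+|\varepsilon\langle\tilde f,p\rangle|\,d\nu\le\log24\quad\text{for real } p\in H,\ \|p\|\le1. \tag{3.5}$$

Next apply Lemma 3.4 on the compact set $\Gamma_2\subset\Omega$, with $X$ the real elements of $\mathcal B$ and $F_q=q|_{\Gamma_2}$. We obtain a real $\beta\in\mathcal B$, with $\|\beta\|\le2$ and $\beta\neq0$ almost everywhere on $\Gamma_2$, such that

$$\int_{\Gamma_2}\log^+|q/\beta|\,d\nu\le\log24\quad\text{for real } q\in\mathcal B,\ \|q\|\le1. \tag{3.6}$$

*Step 2: an enlarged operator.* On $D(A)\oplus\mathcal B\oplus\mathcal B$ define the real operator

$$\mathcal A(y,q_1,q_2)=\Big(A'y+\varepsilon\big(\langle q_1,1\rangle+\langle q_2,\beta\rangle\big)x,\ Nq_1,\ Nq_2\Big).$$

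Let $\mathcal E$ be the closure of the union of its real finite-dimensional invariant subspaces. This is a closed subspace. We claim that

$$\operatorname{dist}(\eta_0,\mathcal E)<\varepsilon,\qquad\text{where }\eta_0=(A'^{-2}x,0,0). \tag{3.7}$$

Let $(p,q_1,q_2)$ be a real unit vector orthogonal to $\mathcal E$. It is also orthogonal to every complex finite-dimensional invariant subspace $Y$, since $Y+\bar Y$ is the complexification of a real one. Put $h=\varepsilon\langle\tilde f,p\rangle$.

At a pole $z_0$ of $\tilde f$, the coefficients $c_l$ of $(z-z_0)^{-l}$, $l\ge1$, satisfy $(A'-z_0)c_l=c_{l+1}$. They span a finite-dimensional invariant subspace of $A'$, so they are orthogonal to $p$. Hence $h$ is holomorphic on $\Phi$.

If $z\in\Omega\cap\Phi$ is not a pole, (3.4) shows that

$$\big(\varepsilon\tilde f(z),\,k_z,\,0\big)\qquad\text{and}\qquad\big(\varepsilon\overline{\beta(z)}\tilde f(z),\,0,\,k_z\big)$$

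are eigenvectors of $\mathcal A$ with eigenvalue $z$. Orthogonality to them gives

$$h=-\bar q_1,\qquad\bar\beta h=-\bar q_2\qquad\text{on }\Omega\cap\Phi. \tag{3.8}$$

Since $\Delta\subset\Omega\cup\Phi$, the first identity extends $h$ holomorphically to $\Delta$.

Every component of $\Omega$ meets $\Phi$. Indeed, $\Sigma\cap\Delta\subset\Omega$, so a component contained in $\Sigma$ would be open and closed in $\Delta$, which is impossible because $0\in\Phi$. The second identity in (3.8) therefore holds on all of $\Omega$. Now (3.5) and (3.6) give

$$\int_{|z|=r}\log^+|h|\,d\nu\le2\log24.$$

The function $\log^+|h|$ is subharmonic, and the Poisson kernel is at most $3$ for $|z|\le r/2$. Thus $|h|\le24^6$ on that disc, and Cauchy's estimate gives $|h'(0)|\le2\cdot24^6/r$. Near zero we have $\tilde f(z)=(z-A')^{-1}x$, so $h'(0)=-\varepsilon\langle A'^{-2}x,p\rangle$. Hence $|\langle A'^{-2}x,p\rangle|\le2\cdot24^6/(r\varepsilon)<\varepsilon$, which proves (3.7).

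*Step 3: return to $H$.* By (3.7) there are a real finite-dimensional $\mathcal A$-invariant subspace $Y$ and a vector $\eta_1\in Y$ with $\|\eta_1-\eta_0\|<\varepsilon$. The projection $Z$ of $Y$ to $\mathcal B\oplus\mathcal B$ is $N$-invariant. Take $W_k$ from Lemma 3.5, and define $\iota_k(y,q)=y+W_kq$ on $H\oplus Z$. Weak convergence gives $\|\iota_k\eta\|\to\|\eta\|$ for every $\eta$, uniformly on the unit sphere of $Y$. For $\eta=(y,q)\in Y$ with $q=(q_1,q_2)$,

$$A\iota_k\eta-\iota_k\mathcal A\eta=(A-A')y-\varepsilon\big(\langle q_1,1\rangle+\langle q_2,\beta\rangle\big)x+(AW_k-W_kN)q.$$

The right side has norm at most $(2\varepsilon+3\varepsilon+4\varepsilon+o(1))\|\eta\|$, and $\iota_k\mathcal A\eta\in\iota_kY$. For large $k$, the space $E=\iota_kY$ therefore satisfies

$$\|(I-P_E)AP_E\|\le10\varepsilon,\qquad\operatorname{dist}(A'^{-2}x,E)\le\|\iota_k(\eta_1-\eta_0)\|<\varepsilon .$$

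Since $A'^{-2}x\to x_0$ as $\varepsilon\to0$, it remains to take $\varepsilon$ small. ■

**Proof of Theorem 3.1:** If b) holds, then $(I-P_n)AP_n=-(I-P_n)KP_n$, which tends to zero in norm because $K$ is compact. This gives c). If c) holds and $A_n=P_nA|_{H_n}$, then $\operatorname{dist}((y_n,A_ny_n),\mathcal G)\to0$ for every bounded sequence $y_n\in H_n$. Lemma 3.2 then gives a).

Assume a). We may suppose that $A$ is invertible and $\delta\|A^{-1}\|<1$. We iterate Proposition 3.6, as in the bounded case [10]. Let $(x_n)$ be dense in $H$, and let $H_0=\{0\}$. Suppose that $H_n$ is invariant under $\hat A=A+K_1+\dots+K_n$, where $K_j$ has finite rank and $\|K_j\|<2^{-j}\delta$.

Put $Q=I-P_n$, and let $C=Q\hat A$ act in $H_n^\perp$ with the dense domain $D(A)\cap H_n^\perp=QD(A)$. Since $\hat A$ is invertible and $\hat AH_n=H_n$, the operator $C$ has the bounded inverse $Q\hat A^{-1}|_{H_n^\perp}$. With respect to $H_n\oplus H_n^\perp$, the operator $z-\hat A$ is upper triangular. Its diagonal entries are a square matrix and $z-C$, and its corner has finite rank and is bounded on $D(C)$. So $z-C$ is semi-Fredholm exactly when $z-\hat A$ is, with the same index. Thus $C$ satisfies the index condition.

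Apply Proposition 3.6 to $C$, the vector $Qx_{n+1}$ and the tolerance $2^{-n-1}\delta$. With the resulting space $E$, set

$$H_{n+1}=H_n\oplus E,\qquad K_{n+1}=-(I-P_E)CP_E .$$

Then $\|K_{n+1}\|<2^{-n-1}\delta$, the operator $K_{n+1}$ vanishes on $H_n$, and $H_{n+1}$ is invariant under $\hat A+K_{n+1}$. Also $\operatorname{dist}(x_{n+1},H_{n+1})<2^{-n-1}\delta$. The operator $K=\sum_jK_j$ satisfies b). ■

**Remark** For a complex Hilbert space and an operator with nonempty resolvent set, the same proof applies after deleting the reality and symmetry requirements. For bounded operators it gives the theorem of [1].

## 4 The Spurious Equilibria

A state $a\in H_n$ is held at rest by the control $-A_na$ in $(1.1_n)$, whereas the equilibria of (1.1) are the pairs $(a,-Aa)$. We say that a scheme has *spurious equilibria* if there are $c>0$ and real vectors $a_n\in H_n$, for $n$ in an infinite set, such that

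$$\sup_n\big(\|a_n\|+\|A_na_n\|\big)<\infty,\qquad\|a_n-a_m\|\ge c\ \ (n\ne m),\qquad\operatorname{dist}\big((a_n,A_na_n),\mathcal G\big)\ge c. \tag{4.1}$$

Spurious high frequency modes are a well known source of difficulty in numerical controllability [16]. Here they are forced by the index.

**Proposition 4.1** *Assume (h1). If the index condition fails, every scheme has spurious equilibria.*

**Proof:** Take $y_n,w_n$ from Lemma 3.2, and pass to a subsequence along which $w_n$ converges. We claim that $y_n$ has no convergent subsequence. If $y_n\to y$, then $A_ny_n=zy_n-P_nw_n$ converges to some $y'$. For $\mu>\omega$, (h2b) and (h2c) show that $(\mu-A_n)^{-1}P_n$ is uniformly bounded and converges strongly to $(\mu-A)^{-1}$. Passing to the limit in

$$y_n=(\mu-A_n)^{-1}(\mu y_n-A_ny_n)$$

gives $(y,y')\in\mathcal G$, contrary to (3.1).

Consider the three real sequences $\operatorname{Re}y_n$, $\operatorname{Im}y_n$ and $\operatorname{Re}y_n+\operatorname{Im}y_n$. Pass to a subsequence such that each of them is either convergent or uniformly separated, and such that the corresponding distances from $\mathcal G$ have limits. Any two of the sequences determine $y_n$ linearly. So at most one converges, and at most one has distance tending to zero. A remaining one satisfies (4.1) for large $n$. ■

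We next turn the $a_n$ into a cost. The reward near $a_n$ will be a total derivative along exact trajectories. These can therefore collect much of it only by leaving and returning many times, and we charge a toll for each exit. The difficulty is that their speed is unbounded.

**Proposition 4.2** *Assume (h1) and (h3a). If a scheme has spurious equilibria, then (2.3) holds for some $g$ which is affine in $u$ and satisfies (h3b).*

**Proof:** Let $s=\min\{1,T/2\}$. After rescaling the $a_n$, decreasing $c$ and discarding at most one index, we may assume

$$\|a_n\|+\|A_na_n\|\le s,\qquad\|a_n\|\ge c/2,\qquad c\le1.$$

Since $\mathcal G^\perp=\{(-A^*q,q):q\in D(A^*)\}$, there are $q_n\in D(A^*)$ with $\|q_n\|^2+\|A^*q_n\|^2=1$ such that

$$\ell_n(y,u):=\langle y,A^*q_n\rangle+\langle u,q_n\rangle\qquad\text{satisfies}\qquad\ell_n(a_n,-A_na_n)\le-c. \tag{4.2}$$

Along every mild solution of (1.1), for almost every $t$,

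$$\ell_n(y(t),u(t))=\frac d{dt}\langle y(t)-a_n,q_n\rangle. \tag{4.3}$$

Put $M_1=\sup_{0\le t\le1}\|e^{tA}\|$, $\kappa=3M_1+2$ and $L=6\kappa e^\lambda$. Let $0<R\le c/8$, to be chosen later, and let $\rho=R/\kappa$. With $\chi(\sigma)=\max\{0,\min\{1,2-\sigma\}\}$, define

$$g(y,u)=\sum_n\chi\!\left(\frac{\|y-a_n\|}R\right)\left[\ell_n(y,u)+L\min\left\{1,\frac{\|y-a_n\|}\rho\right\}\right].$$

The closed balls of radius $2R$ about the $a_n$ are at mutual distance at least $c/2$, and $|\ell_n|\le2$ on the $n$-th ball for $u\in U$. Hence $g$ is affine in $u$, Lipschitz, and bounded by $L+2$. It is nonnegative outside the balls of radius $\rho$ about the $a_n$.

*The exact problem.* Let $y$ be a trajectory starting from $0$. Call *excursion* a component $\Lambda=(t_0,t_1)$ of one of the open sets $\{t\in(0,T):\|y(t)-a_n\|<R\}$. The excursions are disjoint, and $g\ge0$ outside them. On $\Lambda$ we have

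$$g\ge\ell_n+L\,\mathbf 1_{\{\|y-a_n\|>\rho\}}.$$

Let $\tau=\min\{\rho,|\Lambda|\}$. Integration by parts in (4.3), together with $|\ell_n|\le2$, gives

$$\int_\Lambda e^{-\lambda t}\ell_n\,dt\ge-e^{-\lambda t_0}\min\{2R,2|\Lambda|\}\ge-2\kappa\tau e^{-\lambda t_0}. \tag{4.4}$$

Suppose first that $|\Lambda|\le1$ and $t_1<T$, so that $\|y(t_1)-a_n\|=R$. For $0<h<\tau/2$, the variation of constants formula on two consecutive intervals of length $h$ gives

$$\|y(t_1)-y(t_1-h)\|\le M_1\big(\|y(t_1-h)-y(t_1-2h)\|+2h\big).$$

If both $y(t_1-h)$ and $y(t_1-2h)$ were within $\rho$ of $a_n$, we would get $\|y(t_1)-a_n\|\le(3M_1+1)\rho<R$. So at least one of the two times belongs to

$$F=\{t\in\Lambda:\|y(t)-a_n\|>\rho\}.$$

As this holds for all $h\in(0,\tau/2)$, we have $\tau/2\le|F|+|F|/2$, that is, $|F|\ge\tau/3$. Consequently

$$L\int_Fe^{-\lambda t}dt\ge Le^{-\lambda(t_0+1)}\frac\tau3=2\kappa\tau e^{-\lambda t_0}.$$

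By (4.4), such an excursion has nonnegative cost.

All other excursions, except possibly a last one, have length greater than $1$. Numbering them in order from $j=0$, the $j$-th starts no earlier than time $j$. By (4.4),

$$v(0)\ge-2R\sum_{0\le j<T}e^{-\lambda j}. \tag{4.5}$$

*The approximate problem.* The path $y_n(t)=\min\{t/s,1\}\,a_n$ solves $(1.1_n)$ with the control $u_n=y_n'-A_ny_n$. This control is admissible, because $\|a_n\|/s+\|A_na_n\|\le1$. For $t>s$ the running cost is at most $-c$, by (4.2).

For $t\le s$ the path covers a segment of length at most $1$ at speed at least $c/2$. The segment meets at most $1+2/c\le3/c$ of the balls of radius $2R$, each along a length at most $4R$. The time spent in these balls is thus at most $24R/c^2$, and

$$v_n(0)\le\frac{24(L+2)}{c^2}R-c\int_s^Te^{-\lambda t}dt \tag{4.6}$$

for infinitely many $n$. Since $L$ and $c$ do not depend on $R$, (2.3) follows from (4.5) and (4.6) for small $R$. ■

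## 5 The Convergence of the Value Functions

We first show that the subspaces of section 3 give stability and uniform convergence without further hypotheses.

**Proposition 5.1** *Assume (h1). Let $H_n\subset D(A)$ satisfy (h2a) and $\varepsilon_n:=\|(I-P_n)AP_n\|\to0$. Then $A_n=P_nA|_{H_n}$ defines a uniformly convergent scheme. With $\omega'=\omega+M\sup_n\varepsilon_n$,*

$$\sup_{u\in\mathcal U_n}\|y(x,t,u)-y_n(P_nx,t,u)\|\le Me^{\omega t}\|x-P_nx\|+\varepsilon_nM^2te^{\omega't}(\|x\|+t). \tag{5.1}$$

**Proof:** The space $H_n$ is invariant under $A-(I-P_n)AP_n$, whose restriction to it is $A_n$. The bounded perturbation theorem gives $\|e^{tA_n}\|\le Me^{\omega't}$. This is (h2b), and it implies $\|y_n(t)\|\le Me^{\omega't}(\|x\|+t)$. Since $y_n'=Ay_n+u-(I-P_n)Ay_n$, we have

$$y(t)-y_n(t)=e^{tA}(x-P_nx)+\int_0^te^{(t-s)A}(I-P_n)Ay_n(s)\,ds.$$

This gives (5.1), hence (2.1). Taking $u=0$ gives (h2c). ■

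The following result is due to Ferretti [7, Theorems 3.2, 4.2, 5.1 and 5.2]. We include the short proof in our notation.

**Proposition 5.2** *Assume (h1), (h3a) and (h3b). For a uniformly convergent scheme, $v_n(P_nx)\to v(x)$ for every $x\in H$. If $u_n\in\mathcal U_n$ and $J_n(P_nx,u_n)-v_n(P_nx)\to0$, then $J(x,u_n)\to v(x)$.*

**Proof:** By (2.1) and dominated convergence,

$$\sup_{u\in\mathcal U_n}|J(x,u)-J_n(P_nx,u)|\to0.$$

For fixed $u\in\mathcal U$ we have $P_nu\in\mathcal U_n$ and, again by dominated convergence, $J(x,P_nu)\to J(x,u)$. Since $\mathcal U_n\subset\mathcal U$, it follows that $\inf_{\mathcal U_n}J(x,\cdot)\to v(x)$. Both assertions follow from these two limits. ■

**Proof of Theorem 2.1:** If i) holds, Theorem 3.1 gives increasing subspaces $H_n\subset D(A)$, depending only on $A$, to which Proposition 5.1 applies. This proves ii). Proposition 5.2 shows that ii) implies iii), and gives the assertion on minimizing sequences. If i) fails, Propositions 4.1 and 4.2 give (2.3) for every scheme, so iii) fails. ■

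## 6 Remarks and Examples

In the notation of [7], we have taken $V=H$, $B=I$ and control spaces $V_n=H_n$. This choice preserves the form of the Hamilton–Jacobi equation. For example, if $T=\infty$ and $g=g(y)$, the equation

$$\lambda v-\langle Ax,\nabla v\rangle+\|\nabla v\|=g$$

is replaced by the same equation on $H_n$, with $A_n$ in place of $A$.

The obstruction disappears if the controls are discretized much more coarsely than the states. Uniform convergence holds for controls in a fixed finite-dimensional space [7, Proposition 2.1], and a diagonal argument allows that space to grow slowly with $n$. When the index condition fails, Theorem 2.1 shows that no choice of basis or of matrices makes this separation of resolutions unnecessary.

The cost in Proposition 4.2 depends on $u$, and we do not determine which operators admit a scheme that serves all costs depending on $y$ alone. Also, Theorem 3.1 is an existence result and gives no bound on $\dim H_n$.

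**Example 1** *Compact Resolvents and Normal Generators*

If $A$ has compact resolvent, $z-A$ is Fredholm of index zero for every $z$. If $A$ is normal, $\ker(z-A)=\ker(\bar z-A^*)$. In both cases the index condition holds. This covers the heat, wave and transport operators on bounded domains considered in [7], now with the whole unit ball as control set.

**Example 2** *Transport and Convection–Diffusion on a Half-Line*

Let $H=L^2(0,\infty)$, with space variable $\xi$. For inflow transport, $Ay=-y_\xi$ with $y(0)=0$, and the semigroup is the isometric right shift. The operator $-1-A$ is bounded below, and its range is orthogonal to $e^{-\xi}$. The index condition fails, so no scheme has convergent value functions for all costs (h3b).

For outflow transport, $Ay=y_\xi$ on $H^1(0,\infty)$. The adjoint is the inflow operator, which has no eigenvalues. Hence (2.2) never holds, and a uniformly convergent scheme exists.

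Diffusion does not remove this asymmetry. Let

$$Ay=y_{\xi\xi}-\gamma y_\xi,\qquad D(A)=H^2\cap H^1_0(0,\infty),$$

which generates an analytic semigroup. If $\gamma>0$, the map $\partial_\xi-\gamma/2$ is an isomorphism from $H^{k+1}$ to $H^k$ for $k=0,1$. So $A+\gamma^2/4=(\partial_\xi-\gamma/2)^2$ is the restriction of an isomorphism $H^2\to L^2$ to a closed hyperplane, and it has index $-1$.

If $\gamma\le0$, an eigenfunction of $A^*$ would solve $y_{\xi\xi}+\gamma y_\xi=\zeta y$ with $y(0)=0$. It would be a multiple of $e^{r_1\xi}-e^{r_2\xi}$, or of $\xi e^{r_1\xi}$ when $r_1=r_2$. Since $r_1+r_2=-\gamma\ge0$, it cannot belong to $L^2$. Thus a scheme as in Theorem 2.1 exists if and only if $\gamma\le0$.

**Example 3** *Periodic Transport, Finite Element Approximation*

A standard scheme may fail even when good schemes exist. Let $A=-\partial_\xi$ in $L^2(\mathbb R/\mathbb Z)$. Let $H_n$ consist of the continuous piecewise linear functions on a uniform mesh with $2n$ nodes, and let $A_n=P_nA|_{H_n}$. Each $A_n$ is skew-symmetric, and nodal interpolants of smooth functions converge in $H^1$. By the Trotter–Kato theorem, this is a scheme.

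Let $a_n$ have nodal values $(-1)^j$. Then

$$A_na_n=0,\qquad\|a_n\|^2=1/3,\qquad a_n\rightharpoonup0,$$

so a subsequence is uniformly separated. No subsequence of $(a_n,0)$ approaches $\mathcal G$, since bounded sets of $H^1$ are relatively compact in $L^2$. Thus (4.1) holds, and by Proposition 4.2 the value functions fail to converge for some cost. In particular, uniform convergence cannot be dropped from [7, Theorem 3.2]. The Fourier–Galerkin scheme, for which $\varepsilon_n=0$, serves all costs (h3b).

**Example 4** *Transport on an Interval, Exponential Approximation*

Let $A=-\partial_\xi$ in $L^2(-1,1)$ with $y(-1)=0$, as in [7, Example 4]. This operator has empty spectrum and no nonzero finite-dimensional invariant subspace. A uniformly convergent scheme can nevertheless be written down. Take

$$H_n=\operatorname{span}\{e^{n\xi}\cos k\pi\xi,\ e^{n\xi}\sin k\pi\xi:\ 0\le k\le m_n\},\qquad A_n=-\partial_\xi,$$

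with $m_n$ growing fast enough for (h2a) to hold. Each $y\in H_n$ extends to the real line with $y(\xi-2)=e^{-2n}y(\xi)$, and $e^{tA_n}$ translates this extension. Hence $\|e^{tA_n}y-e^{tA}y\|\le e^{-2n}\|y\|$ for all $t\ge0$, and

$$\sup_{u\in\mathcal U_n}\|y(x,t,u)-y_n(P_nx,t,u)\|\le\|x-P_nx\|+e^{-2n}(\|x\|+t).$$
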